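# Conserved Momenta and Global Velocity Bounds in Geometric $L_1$ Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an $L_1$ performance bound holds at all speeds for the velocity loop of a fully actuated mechanical system on a closed manifold. A first-order low-pass filter on a manifold carries its state along the motion with a connection, which we take to be metric. The uncertainty is a bounded force plus a passive force whose ratio to the speed is small in the mean. We prove a dichotomy. Suppose that the free motion has a Lipschitz momentum that is parallel for the connection and points, on average, along the velocity. Then an $L_1$ controller with proportional adaptation satisfies a global exponential bound with disturbance gain $O(1/\omega+1/\Gamma)$, where $\omega$ is the bandwidth and $\Gamma$ is the adaptation gain. Without such a momentum, this controller has infinite gain for every tuning, and arbitrarily small uncertainties drive the speed to infinity against every bounded filter input. We then solve the criterion for the bi-invariant filters $\dot\eta+k\,\Omega\times\eta=\omega(\mu-\eta)$ on $SO(3)$. For a nonplanar rigid body with three distinct moments of inertia, the bound holds if and only if $k$ is an odd integer.

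## I. Introduction

Agile aerial vehicles must recover from fast tumbles while carrying loads whose inertia is poorly known. Geometric control removes the coordinate singularities that large rotations would otherwise cause. $L_1$ adaptive control estimates the uncertainty and compensates for it through a low-pass filter. Its characteristic guarantee is a uniform error bound that shrinks as the bandwidth and the adaptation gain grow.

One would like the two methods together to give such a bound on the whole state space, with one fixed filter. We show that for the velocity loop this is a question about conservation laws.

### A. Related Work

Kotaru, Edmonson and Sreenath [1] formulated $L_1$ adaptation on $SO(3)$. They bound the error between the vehicle and a reference model, assuming that the uncertainty and its derivative are bounded. Their filter acts on the components of the estimate in the body frame of the reference model. For nonlinear uncertainties that are not globally Lipschitz, the guarantees in [2]–[4] hold on a prescribed bounded set, and the required bandwidth depends on that set. Global attitude stabilization under bounded disturbances is possible with bounded torque when no bandwidth limit is imposed [5]. Integrators that are transported along the motion appear in [6], [7]. We know of no earlier necessary and sufficient condition on the transport used by the filter.

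Several of our tools have a history.

- Proportional adaptation is taken from [8]. The reduction of $L_1$ controllers to linear ones is discussed in [9].
- Filtered damping is classical [10], as is the passage from an observability inequality to exponential decay [11].
- The relation between chains with small total jump and Lipschitz Lyapunov functions comes from [12], [13]. Our separation argument follows the idea of asymptotic cycles [14].
- On $SO(3)$, polynomial first integrals for odd $k$ were found by Borisov and Tsygvintsev [15]; see also [16]. We rederive them and prove the positivity that control requires. For other $k$ we use the Demkov–Kunike solution of a two-level system [17].

### B. Challenges

Inertial forces are quadratic in the velocity, so no fixed bandwidth dominates them at all speeds. A fast trajectory covers an arbitrarily long distance within one time constant of the filter. The filter therefore sees only long-time averages of the velocity, and these depend on how its state is transported. The free motion may be chaotic, so averaging in action–angle variables is not available.

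### C. Contribution

The results concern fully actuated systems on closed manifolds, first-order filters with metric connections, and the uncertainties of Section III.

1. We prove that a global $L_1$ bound on the speed holds exactly when the filter carries a conserved momentum (Theorem 1). Without one, no bounded filter input can keep the speed bounded. The positive half extends to velocity commands (Corollary 1).
2. We show that componentwise filtering of a geodesic system with $n$ degrees of freedom requires $n-1$ first integrals besides the energy. With joint actuators it also requires the manifold to have the homotopy type of a torus (Corollary 2).
3. For nonplanar rigid bodies with distinct moments of inertia, we prove that the bi-invariant filters that work are indexed by the odd integers (Theorem 2).

### D. Organization

Section II describes the plant and the filter, and Section III the uncertainty. Section IV gives the controller and the dichotomy. Section V treats the rigid body, and Section VI concludes. The proofs are in the Appendix.

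## II. Geometric Dynamics and Low-Pass Filters

### A. Geometric Dynamics Model

Let $Q$ be a closed connected manifold of dimension $n\ge2$. The true inertia is a Riemannian metric with covariant derivative $\nabla_t$. Actuator forces $\eta$ lie in a Euclidean vector bundle $E\to Q$ of rank $m$. All geometric data are smooth. The plant is

$$\nabla_t\dot q=G(\dot q)+B\eta+\theta, \tag{1}$$

where $\theta$ is the uncertainty and $B:E\to TQ$ is a surjective bundle map. The measured velocity is $y=B^*\dot q$, so the actuator power is $\langle\eta,y\rangle$. Fix $b_0,b>0$ with $b_0|v|\le|B^*v|\le b|v|$.

The main case is $G=0$. To allow for inexact cancellation of gyroscopic forces, $G$ may be any fiberwise quadratic map with $\langle G(v),v\rangle=0$.

A solution with $\eta=0$ and $\theta=0$ is a *free motion*. It has constant speed, and it remains free when run at any other constant speed. We assume that the unit-speed free flow preserves a smooth volume. For $G=0$ this is Liouville's theorem.

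### B. Low-Pass Filters on a Manifold

Let $D_t$ be the covariant derivative along $q(t)$ of a metric connection on $E$. The filter with bandwidth $\omega$ and input $\mu$ is

$$D_t\eta=\omega(\mu-\eta),\qquad \eta(0)=0. \tag{2}$$

In a parallel orthonormal frame along the trajectory, this is the usual first-order filter. All integrals of $E$-valued signals are taken in such a frame. Filtering $m$ actuator channels separately corresponds to $E=Q\times\mathbb R^m$ with the trivial connection.

## III. Model Uncertainties and Disturbances

The controller does not know the metric or $G$. We call the uncertainty *$(d,\delta)$-admissible* along a solution if it is a sum $\theta=\theta_0+\theta_1$ of measurable terms with

$$|\theta_0|\le d,\qquad \langle\theta_1,\dot q\rangle\le0,\qquad |\theta_1|\le L(t)|\dot q|,\qquad \sup_{t\ge0}\int_t^{t+1/\omega}L\le\delta \tag{3}$$

for some function $L\ge0$.

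The term $\theta_0$ covers external disturbances and the weight of an unknown load. The term $\theta_1$ supplies no energy. It covers linear drag, rotor gyroscopics and brief contacts that deflect the velocity.

*Remark 1.* For constant $L$, the last inequality reads $L/\omega\le\delta$, which has the form of the $L_1$-norm condition [2]. The integral form also permits short bursts.

## IV. Geometric $L_1$ Adaptation and Conserved Momenta

### A. Reference Model and Adaptation Law

The reference model, the adaptation law and the filter input are

$$D_t\hat y=\eta+\hat\theta,\qquad \hat\theta=\Gamma(y-\hat y),\qquad \mu=-\hat\theta,\qquad \hat y(0)=0. \tag{4}$$

Equations (2) and (4) give $D_t(\eta+\omega\hat y)=0$, so $\eta=-\omega\hat y$. Set

$$\sigma=\omega+\Gamma,\qquad \frac1\lambda=\frac1\omega+\frac1\Gamma,\qquad z=\frac\sigma\Gamma\,\hat y .$$

The controller then takes the form

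$$D_tz=\sigma(y-z),\qquad \eta=-\lambda z,\qquad z(0)=0. \tag{5}$$

### B. Conserved Momenta

**Definition 1.** A *conserved momentum* is a Lipschitz map that assigns to each unit vector $v\in T_qQ$ an element $p(v)\in E_q$, with the following property. For some $\ell>0$, along every unit-speed free motion,

$$D_t\,p(\dot q)=0,\qquad \int_0^\ell\langle p(\dot q),y\rangle\,dt>0. \tag{6}$$

For example, take $G=0$, $E=TQ$, $B=I$ and $D_t=\nabla_t$. Then $p(v)=v$ is a conserved momentum. This particular filter, however, is built from the true inertia.

**Definition 2.** A unit-speed free motion on $[0,\infty)$ is *$\varepsilon$-hidden* if it can be divided into consecutive pieces of one length $\Lambda$, on each of which $|\int y\,dt|\le\varepsilon\Lambda$.

### C. Global Performance of the Velocity Loop

**Theorem 1.** *Consider the plant (1) and the filter (2) under the assumptions of Section II.*

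*(i) Suppose that a conserved momentum exists. Then there are $c,C,\delta>0$ such that, for all $\omega,\Gamma>0$, all $d\ge0$, every initial state and every $(d,\delta)$-admissible uncertainty, the controller (4) gives*

$$|\dot q(t)|\le Ce^{-c\lambda t}|\dot q(0)|+Cd\Big(\frac1\omega+\frac1\Gamma\Big),\qquad t\ge0. \tag{7}$$

*If $d>0$ and $\Gamma=\min\{\omega,\ d/|y(0)|\}$, then also $|\mu(t)|\le Cd$.*

*(ii) Suppose that no conserved momentum exists, and fix any $\omega,\delta>0$.*

- *(a) For every $\Gamma>0$, the closed loop with (4) has solutions of constant speed $s>0$ whose uncertainty is $(d,\delta)$-admissible with $d/s$ arbitrarily small.*
- *(b) For all $U,d>0$, there are an initial state and a causal rule for generating $\theta$ with the following property. For every measurable input with $|\mu|\le U$, the uncertainty is $(d,\delta)$-admissible and*
$$\liminf_{t\to\infty}\frac{|\dot q(t)|}{t}\ge\frac d{10}.$$

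*(iii) If $\varepsilon$-hidden free motions exist for every $\varepsilon>0$, then no conserved momentum exists, and (a) holds with $\theta_1=0$.*

*Proof.* See Appendices B and C. ∎

*Remark 2.* The controller (4) does not use $p$. Part (b) places no restriction on how $\mu$ is computed. It therefore covers gradient adaptation with projection, and also controllers that know the plant, provided that they act through the filter.

*Remark 3.* An unfiltered damper $-k_0\dot q$ has gain $1/k_0$ by itself. If it is added to the loop, the solutions in (a) persist when $\theta_0$ is increased by $k_0\dot q$. Thus, without a conserved momentum, no tuning of (4) improves on the global gain of the damper.

**Corollary 1.** *Suppose that a conserved momentum exists. Let $w(t,q)$ be a $C^1$ velocity command, bounded together with its first derivatives. Put $e=\dot q-w$ and replace $y$ by $B^*e$ in (4). There are $\lambda_0,c,C>0$ such that, for $\lambda\ge\lambda_0$, $|\theta|\le d$ and every initial state,*

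$$|e(t)|\le C\exp(-c\lambda t)\,|e(0)|+C(1+d)/\lambda .$$

*Proof.* See Appendix B. ∎

### D. Componentwise Filters

**Corollary 2.** *Let $G=0$, and let $E=Q\times\mathbb R^m$ carry the trivial connection.*

*(i) If a conserved momentum exists, the unit-speed geodesic flow has a Lipschitz first integral with values in $S^{m-1}$ whose restriction to each unit tangent sphere has rank $n-1$ on a set of positive measure. In particular, the flow has no dense orbit.*

*(ii) Suppose that the components of $y$ are closed one-forms evaluated on $\dot q$, as is the case for joint rates. If $Q$ is not homotopy equivalent to a torus, then Theorem 1(iii) applies for every inertia.*

*Proof.* See Appendix C. ∎

## V. Attitude Dynamics on $SO(3)$

For a rigid body, $y=\Omega$, and (1) with $G=0$ becomes

$$\dot R=R\Omega^\times,\qquad J\dot\Omega=J\Omega\times\Omega+\eta+J\theta. \tag{8}$$

We assume that the principal moments satisfy the strict triangle inequalities $2J_i<\operatorname{tr}J$. This holds for every body that does not lie in a plane.

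If the inertia is unknown, it is natural to use a filter that prefers no direction in the body or in space. Every rotation-equivariant bilinear map $\mathbb R^3\times\mathbb R^3\to\mathbb R^3$ is a multiple of the cross product. The bi-invariant connections therefore give exactly the filters

$$\dot\eta+k\,\Omega\times\eta=\omega(\mu-\eta),\qquad k\in\mathbb R. \tag{9}$$

The value $k=0$ filters in the body frame, and $k=1$ filters in the inertial frame. The value $k=\frac12$ gives the Levi-Civita connection of a spherical body.

**Theorem 2.** *Consider (8) and (9), with $J$ satisfying the strict triangle inequalities.*

*(i) If $k$ is an odd integer, a conserved momentum exists. Hence Theorem 1(i) and Corollary 1 hold, with a controller that does not contain $J$.*

*(ii) If $k$ is not an odd integer and the principal moments are distinct, then $\varepsilon$-hidden free motions exist for every $\varepsilon>0$. Hence Theorem 1(ii) holds, and the controller (4) has infinite gain even for bounded disturbances alone.*

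*Proof.* See Appendix D. ∎

The integers come from the flip about the intermediate axis. During a flip the angular velocity reverses in the body frame, and the transported state of the filter has to reverse with it. The probability amplitude for failing to do so, in the equivalent two-level system, is proportional to $\cos(\pi k/2)$.

*Remark 4.* For $k=1$ the momentum is $J\Omega$. For $k=-1$ it is $J((\operatorname{tr}J)I-2J)\Omega$. For $k=\frac12$ a spherical body has the momentum $\Omega$, but every body with distinct moments has none, however close to spherical it is.

*Remark 5.* Suppose that an unfiltered term $\Omega\times J_0\Omega$ is added to (8), as in [1], and that the nominal inertia $J_0$ has the same principal axes as $J$. This is a term $G$ of the kind allowed in Section II. If $J-J_0$ has distinct eigenvalues, the conclusion of Theorem 2(ii) still holds for $k=0$; see Appendix D. This does not contradict [1], where the combined uncertainty is assumed to be bounded.

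*Remark 6.* For $k\ne0$, the output of (9) can vary rapidly in the body frame at high speed. Theorem 2(i) assumes that the actuators deliver this output.

## VI. Conclusion

For the systems, filters and uncertainties considered here, a global $L_1$ bound on the velocity is equivalent to a conservation law. For a nonplanar rigid body with distinct moments, a bi-invariant filter has such a law exactly when its parameter is an odd integer.

The results do not address delay, measurement noise or convergence of the attitude itself. The general converse uses the passive term in (3). We removed this term from Theorem 1(ii)(a) in the settings of Theorem 2(ii) and Corollary 2(ii). Whether it can always be removed is open.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on the gains or on the trajectory.

### Appendix A: Paths with Small Average Velocity

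Let $X$ be the compact manifold of pairs consisting of a unit vector $v\in T_qQ$ and an orthonormal frame of $E_q$. Free motion and parallel transport define a flow $\Phi_\tau$ on $X$. The group $O(m)$ acts on the frames and commutes with $\Phi$. Give $X$ an $O(m)$-invariant Riemannian distance, truncated at $1$.

The flow preserves the measure formed from the invariant volume and Haar measure. Its recurrent points are therefore dense.

Let $a(x)\in\mathbb R^m$ be the coordinates of $B^*v$ in the frame, so that $a(xg)=g^{-1}a(x)$. A conserved momentum is the same as a Lipschitz first integral $p:X\to\mathbb R^m$ with $p(xg)=g^{-1}p(x)$ and

$$\Big\langle p(x),\int_0^\ell a(\Phi_\tau x)\,d\tau\Big\rangle>0\quad\text{for all }x\in X. \tag{10}$$

Consider a trajectory $\nabla_t\dot q=G(\dot q)+f$ with speed $s>0$, arc length $\tau$ and unit tangent $v$. Let $f_\perp$ be the part of $f$ normal to $v$. Then $\nabla_\tau v-G(v)=f_\perp/s^2$. We call

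$$\int|\nabla_\tau v-G(v)|\,d\tau=\int\frac{|f_\perp|}{s}\,dt \tag{11}$$

the *deflection* of the path. A parallel frame lifts the path to a curve $x(\tau)$ in $X$, and $\int y\,dt=\int a(x(\tau))\,d\tau$. The lift solves the equation of $\Phi$ up to an error whose integral is at most $C$ times the deflection.

**Lemma 1.** *Suppose that no conserved momentum exists. Then there is a unit vector $v_*$ with the following property. For every $\varepsilon>0$ and all sufficiently large $T$, some unit-speed path starts and ends with velocity $v_*$, has length in $[T,2T]$, has deflection at most $\varepsilon$, and satisfies $|\int a\,d\tau|\le\varepsilon T$.*

*Proof. Step 1: a pseudometric.* A chain from $x$ to $x'$ is a finite nonempty list of orbit segments $(x_i,\tau_i)$, $1\le i\le j$, with durations $\tau_i\ge1$. Its cost is the sum of its jumps,

$$\operatorname{dist}(x,x_1)+\sum_{i<j}\operatorname{dist}(\Phi_{\tau_i}x_i,x_{i+1})+\operatorname{dist}(\Phi_{\tau_j}x_j,x').$$

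Let $\rho(x,x')$ be the infimum of the costs. It is $1$-Lipschitz in each argument and satisfies the triangle inequality.

If $x$ is recurrent, then $\rho(x,\Phi_\tau x)=0$ for every real $\tau$. By density this holds for all $x$. Hence $\rho(x,\cdot)$ and $\rho(\cdot,x)$ are first integrals.

Every $1$-Lipschitz first integral changes between $x$ and $x'$ by at most $\rho(x,x')$. Applying this to $\rho(\cdot,x)$ shows that $\rho$ is symmetric. The classes $[x]=\{x':\rho(x,x')=0\}$ are compact and invariant.

Let $M(x)$ be the set of averages of $a$ with respect to invariant probability measures on $[x]$. It is nonempty, compact and convex.

*Step 2: some $M(x)$ contains zero.* Suppose otherwise. For each $x$, choose $n_x\in\mathbb R^m$ with $\langle n_x,\cdot\rangle>0$ on $M(x)$. There is $r_x>0$ such that

$$\int_0^\ell\langle n_x,a(\Phi_\tau x')\rangle\,d\tau>0\quad\text{whenever }\rho(x,x')<r_x\text{ and }\ell>1/r_x .$$

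Indeed, a sequence of counterexamples would have empirical measures accumulating at an invariant measure on $[x]$ for which the average of $\langle n_x,a\rangle$ is nonpositive.

Cover $X$ by finitely many of the open sets $\{\rho(x_i,\cdot)<r_{x_i}\}$, and put

$$p_0=\sum_i\max\{r_{x_i}-\rho(x_i,\cdot),\,0\}\;n_{x_i}.$$

This is a Lipschitz first integral that satisfies (10) for large $\ell$. So is $p(x)=\int_{O(m)}g\,p_0(xg)\,dg$, which is also equivariant. Thus $p$ is a conserved momentum, a contradiction.

*Step 3: a closed chain.* Choose $x_*$ with $0\in M(x_*)$, and let $v_*$ be its velocity. Extreme points of $M(x_*)$ are averages for ergodic measures. By the theorems of Carathéodory and Birkhoff, there are at most $m+1$ points $x_i\in[x_*]$, with time averages $\bar a_i$, and weights $t_i>0$ such that

$$\sum t_i=1,\qquad \sum t_i\bar a_i=0 .$$

Fix a small $\varepsilon'>0$. By compactness, any two points of $[x_*]$ can be joined by a chain of cost at most $\varepsilon'$ and of uniformly bounded duration. Starting at $x_*$, use such chains to link the segments $(x_i,t_iT)$ in order, and then the segment $(\Phi_{-1}x_*,1)$.

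The result ends at $x_*$ and costs at most $(m+2)\varepsilon'$. As $T\to\infty$, it has $O(1)$ jumps, its duration lies between $T+1$ and $T+O(1)$, and $\int a\,d\tau=o(T)$ along it.

*Step 4: removing the jumps.* Consider a jump of size $\Delta$ from $x$ to $x'$. The corresponding free motions $q_0,q_1$ are $C\Delta$-close in $C^2$ on $[0,1]$. Replace the first unit of the segment after the jump by

$$t\mapsto\exp_{q_0(t)}\!\big(\chi(t)\exp_{q_0(t)}^{-1}q_1(t)\big),$$

reparametrized by arc length. Here $\chi$ is a fixed smooth function equal to $0$ near $t=0$ and to $1$ near $t=1$.

This piece has length $1+O(\Delta)$ and deflection $O(\Delta)$. It transports the frame of $x$ to within $O(\Delta)$ of the frame of $\Phi_1x'$.

The frame discrepancies are orthogonal matrices acting on the right. This action commutes with transport, so their sizes at most add. Along the new path, the parallel frame therefore differs from that of the chain by $O(\varepsilon')$.

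The path has deflection at most $C\varepsilon'$, and $|\int a\,d\tau|\le C\varepsilon'T+o(T)$. Take $\varepsilon'$ small and then $T$ large. ∎

### Appendix B: The Performance Bound

**Lemma 2.** *Suppose that a conserved momentum exists. There is $C_0$ such that, for every $\sigma>0$, all solutions of $\nabla_t\dot q=G(\dot q)+f$ and $D_tz=\sigma(y-z)$ on $I=[t_0,t_0+1/\sigma]$ satisfy*

$$|\dot q(t_0)|+|z(t_0)|\le C_0\Big(\sigma\int_I|z|\,dt+\int_I|f|\,dt\Big). \tag{12}$$

*Proof.* Put $s_0=|\dot q(t_0)|$, $F=\int_I|f|\,dt$ and $Z=\max_I|z|$. The speed stays within $F$ of $s_0$ on $I$. We first prove

$$s_0\le C(Z+F). \tag{13}$$

We may assume that $F<\varepsilon s_0$, where $\varepsilon\le\frac12$ is a small constant fixed below. The path then has length $\Lambda\ge s_0/(2\sigma)$ and deflection at most $2\varepsilon$. Let $Y(\tau)=\int_0^\tau a(x(\tau'))\,d\tau'$. We claim that $\max|Y|\ge c\Lambda$.

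Suppose first that $\Lambda\ge\ell$. By compactness, the left side of (10) is at least some $2c_0>0$.

Since $p$ is a Lipschitz first integral, the derivative of $p(x(\tau))$ is bounded almost everywhere by $C|\nabla_\tau v-G(v)|$. Hence $|p(x(\tau))-p(x(0))|\le C\varepsilon$ on the entire path, whatever its length.

By Gronwall's inequality, each piece of length $\ell$ stays within $C\varepsilon$ of the free motion with the same starting point. For small $\varepsilon$, each such piece therefore adds at least $c_0$ to $\langle p(x(0)),Y\rangle$. There are $\lfloor\Lambda/\ell\rfloor$ pieces, which proves the claim in this case.

Suppose next that $\Lambda<\ell$. We have $|a(x(\tau))-a(x(0))|\le C(\tau+\varepsilon)$. For small fixed $\tau_0$ and $\varepsilon$, this is at most $b_0/2$ when $\tau\le\tau_0$. Since $|a|\ge b_0$, we get $\max|Y|\ge\frac12b_0\min\{\Lambda,\tau_0\}\ge c\Lambda$.

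Integrating the equation for $z$ gives

$$\sigma Y=z(t)-z(t_0)+\sigma\int_{t_0}^tz\,dt' .$$

Thus $3Z\ge\sigma\max|Y|\ge cs_0$, and (13) follows.

If $Z\le F$, then (13) implies (12). If $Z>F$, then (13) gives $|D_tz|\le C\sigma Z$ on $I$. Hence $|z|\ge Z/2$ on a subinterval of length $c/\sigma$. This gives $Z\le C\sigma\int_I|z|\,dt$, and again (12) follows. ∎

**Proof of Theorem 1(i).** Let $\kappa=\lambda/\sigma\le\frac14$ and $V^2=|\dot q|^2+\kappa|z|^2$. By (1), (3) and (5),

$$\frac12\frac{d}{dt}V^2=-\lambda|z|^2+\langle\theta,\dot q\rangle\le-\lambda|z|^2+d\,V. \tag{14}$$

In particular, $V$ grows at rate at most $d$.

Take an interval $I$ of length $1/\sigma\le1/\omega$, and let $V_0,V_1$ be the values of $V$ at its ends. Put

$$\bar V=V_0+d/\sigma,\qquad N^2=\sigma\int_I|z|^2dt .$$

Then $V\le\bar V$ on $I$, and integrating (14) gives

$$V_1^2\le\bar V^2-2\kappa N^2. \tag{15}$$

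The force $f=B\eta+\theta$ satisfies $\int_I|f|\,dt\le bN+d/\sigma+\delta\bar V$. Choose $\delta=1/(2C_0)$. Lemma 2 then gives

$$\bar V\le C_1(N+d/\sigma)$$

with a constant $C_1\ge1$.

If $\bar V\ge2C_1d/\sigma$, then $N\ge\bar V/(2C_1)$, and (15) gives $V_1\le(1-c\kappa)\bar V$ with $c=1/(4C_1^2)$. Otherwise $V_1\le2C_1d/\sigma$. In both cases,

$$V_1\le(1-c\kappa)V_0+2C_1d/\sigma. \tag{16}$$

Iterate (16), using $\kappa\sigma=\lambda$ and $V(0)=|\dot q(0)|$. Within each interval $V$ increases by at most $d/\sigma\le d/\lambda$. This proves (7).

Finally, $|\hat y|\le|z|\le\sup|y|$, so $|\mu|\le2\Gamma b\sup|\dot q|$. The stated choice of $\Gamma$ gives $\Gamma|\dot q(0)|\le d/b_0$ and $\Gamma/\lambda\le2$. By (7), $|\mu|\le Cd$. ∎

**Proof of Corollary 1.** Constants now also depend on the bounds for $w$, and we take $\sigma\ge1$. The state $z$ filters $B^*e$. Since $G$ is quadratic and does no work,

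$$|\langle G(\dot q)-\nabla_tw,\,e\rangle|\le C(1+|e|)|e|. \tag{17}$$

In the notation of Lemma 2, this gives $\max_I|e|\le C(|e(t_0)|+F+1/\sigma)$. We claim that

$$|e(t_0)|\le C(Z+F+1/\sigma).$$

Add to $z$ the filtered signal $B^*w$, started from zero at $t_0$. The added term is bounded, so (13) gives $|\dot q(t_0)|\le C(Z+F+1)$. This proves the claim when $Z+F\ge1$.

When $Z+F<1$, the speed is bounded by a constant on $I$. Then $B^*e$ changes by at most $C(F+1/\sigma)$ in a parallel frame. Also $|\sigma\int_IB^*e\,dt|\le3Z$, and the claim follows again.

The last paragraph of the proof of Lemma 2 now gives (12) for $e$, with $F$ replaced by $F+1/\sigma$.

Put $V^2=|e|^2+\kappa|z|^2$. By (17) and Gronwall's inequality, the inequality in (14) holds on $I$ with $d$ replaced by $C(1+d+V_0)$. The derivation of (16) then yields

$$V_1\le(1-c\kappa)V_0+C(1+d+V_0)\,\kappa/\lambda .$$

For $\lambda\ge2C/c$, the last term in $V_0$ is absorbed. Iteration completes the proof. ∎

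### Appendix C: Loss of the Bound

**Proof of Theorem 1(ii)(a) and (iii).** Take a closed path from Lemma 1, with parameter $\varepsilon<1$ and length $\Lambda$. Put $h=\sqrt\varepsilon/\sigma$, and run the path repeatedly at speed $s=\Lambda/h$. Each lap takes time $h$ and satisfies $|\int y\,dt|\le\varepsilon sh$.

In a parallel frame,

$$z(t)=\sigma\int_0^te^{-\sigma(t-t')}y(t')\,dt' .$$

Over one lap the kernel differs from its largest value by a fraction of at most $\sigma h$. Summing over the complete laps and adding the incomplete one gives

$$|z(t)|\le(2\varepsilon+3b\sigma h)s\le C\sqrt\varepsilon\,s .$$

Set $\theta_0=-B\eta$ and $\theta_1=\nabla_t\dot q-G(\dot q)$. The prescribed motion then solves the closed loop, and $|\theta_0|\le d:=C\lambda\sqrt\varepsilon\,s$.

The force $\theta_1$ is normal to the velocity. By (11), $L=|\theta_1|/s$ satisfies

$$\int_t^{t+1/\omega}L\le\varepsilon\Big(2+\frac1{\omega h}\Big)=2\varepsilon+\frac\sigma\omega\sqrt\varepsilon .$$

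Letting $\varepsilon\to0$ proves (a).

The same calculation applies to an $\varepsilon$-hidden free motion, with its pieces in place of the laps. In that case $\theta_1=0$. The resulting solutions contradict (7), so no conserved momentum exists. This proves (iii). ∎

**Proof of Theorem 1(ii)(b).** If $|\mu|\le U$, then $|\eta|\le U$ and $|D_t\eta|\le2\omega U$. Choose $h>0$ and then $\varepsilon>0$ so that

$$8\omega Ubh\le\frac d4,\qquad \varepsilon U\le\frac d4,\qquad \varepsilon\Big(2+\frac2{\omega h}\Big)\le\frac\delta2 .$$

Start with velocity $s_0v_*$, where $s_0$ is large. The motion consists of laps. If lap $j$ starts with velocity $s_jv_*$, where $s_j\ge s_0$, choose the path of Lemma 1 with $T=hs_j$. Let $v$ be its unit tangent and $\Lambda$ its length. Apply

$$\theta_0=d\,v,\qquad \theta_1=s^2\big(\nabla_\tau v-G(v)\big)-(B\eta)_\perp .$$

This rule is causal, and $\theta_1$ does no work. The plant follows the path, with

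$$\dot s=d+\langle\eta,a\rangle .$$

Take $s_0\ge8h(d+bU)$. For a time $4h$, or until the lap ends, the speed stays in $[s_j/2,\,3s_j/2]$. The lap therefore lasts between $h/2$ and $4h$. During it, $\eta$ changes by at most $8\omega Uh$ in a parallel frame. Hence

$$\frac{s_{j+1}^2-s_j^2}{2}=d\Lambda+\int\langle\eta,a\rangle\,d\tau\ge(d-\varepsilon U-8\omega Ubh)\Lambda\ge\frac{dhs_j}2 .$$

Since $s_{j+1}+s_j\le5s_j/2$, we obtain $s_{j+1}\ge s_j+2dh/5$. The construction thus continues for all time. Each lap lasts at most $4h$, and the speed varies by a bounded amount within it. This gives the growth rate $d/10$.

Finally, $L=|\theta_1|/s$ satisfies

$$\int_t^{t+1/\omega}L\le\varepsilon\Big(2+\frac2{\omega h}\Big)+\frac{2bU}{\omega s_0},$$

which is at most $\delta$ for large $s_0$. ∎

**Proof of Corollary 2.** (i) Reversing a geodesic changes the sign of $y$. Hence $p(v)-p(-v)$ is a conserved momentum whenever $p$ is, and we may take $p$ odd. By (6), $p$ never vanishes. So $p/|p|$ is an odd Lipschitz first integral.

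Suppose that its restriction to some unit tangent sphere has rank less than $n-1$ almost everywhere. By the area formula, the image has zero $(n-1)$-dimensional Hausdorff measure.

The linear maps $\mathbb R^m\to\mathbb R^{n-1}$ that vanish at a given unit vector form a subspace of codimension $n-1$. Consequently, almost every such map has no zero on the image. Composing with one gives an odd continuous map $S^{n-1}\to\mathbb R^{n-1}$ without zeros. This contradicts the Borsuk–Ulam theorem.

(ii) A null-homologous closed geodesic has $\int y\,dt=0$, so it is $\varepsilon$-hidden for every $\varepsilon$. We use two classical facts about closed Riemannian manifolds [18].

- Every nontrivial free homotopy class contains a closed geodesic.
- If $\pi_j(Q)\ne0$ for some $j\ge2$, there is a nonconstant contractible closed geodesic.

If there is no null-homologous closed geodesic, it follows that $\pi_1(Q)$ has no nontrivial commutator and that $Q$ is aspherical. The fundamental group of a closed aspherical manifold is finitely generated and torsion-free. It is therefore free abelian, and $Q$ is homotopy equivalent to a torus. ∎

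### Appendix D: The Rigid Body

In principal axes, the free motion satisfies

$$\dot\Omega_1=\beta_1\Omega_2\Omega_3,\qquad \beta_1=\frac{J_2-J_3}{J_1},$$

and the cyclic permutations of these equations. Direct expansion and the triangle inequalities give, respectively,

$$\beta_1+\beta_2+\beta_3=-\beta_1\beta_2\beta_3,\qquad |\beta_i|<1. \tag{18}$$

**Proof of Theorem 2(i).** We seek a solution of $\dot p+k\,\Omega\times p=0$ of the form $p_i=\Omega_iP_i(x)$, where $x_i=\Omega_i^2$. Write $\mathbf 1=(1,1,1)^T$ and

$$\Xi=\operatorname{diag}(x),\qquad \partial=\sum_i\beta_i\frac{\partial}{\partial x_i},\qquad A_j=(2j+1)\operatorname{diag}(\beta)+k\,\mathbf 1^\times .$$

Since $\dot x_i=2\beta_i\Omega_1\Omega_2\Omega_3$, it suffices to solve

$$2\Xi\,\partial P+A_0P=0. \tag{19}$$

For a diagonal matrix $\Delta$ and a vector $u$,

$$\det(\Delta+u^\times)=\det\Delta+u^T\Delta u,\qquad \operatorname{adj}(\Delta+u^\times)=\operatorname{adj}\Delta+uu^T-(\Delta u)^\times. \tag{20}$$

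By (18), it follows that

$$\det A_j=(2j+1)\,\beta_1\beta_2\beta_3\,\big((2j+1)^2-k^2\big).$$

Let $|k|=2\nu+1$. Substitution shows that $A_\nu$ annihilates the positive vector $P^{(\nu)}$ with entries

$$P^{(\nu)}_i=J_i\quad\text{if }k>0,\qquad P^{(\nu)}_i=J_i(\operatorname{tr}J-2J_i)\quad\text{if }k<0 .$$

Assume first that the moments are distinct, so that $A_0,\dots,A_{\nu-1}$ are invertible. Put $P^{(\nu+1)}=0$ and define $P^{(j)}$ for $j<\nu$ by

$$A_jP^{(j)}=-2\Xi P^{(j+1)} .$$

This relation also holds for $j=\nu$. We claim that $\partial P^{(j)}=P^{(j+1)}$. This is clear for $j=\nu$. If it holds for $j+1$, then

$$A_j\,\partial P^{(j)}=-2\operatorname{diag}(\beta)P^{(j+1)}-2\Xi P^{(j+2)}=\big(A_{j+1}-2\operatorname{diag}(\beta)\big)P^{(j+1)}=A_jP^{(j+1)},$$

so it holds for $j$. Thus $P^{(0)}$ solves (19). So does its constant multiple

$$P=\operatorname{adj}(A_0)\,\Xi\,\operatorname{adj}(A_1)\,\Xi\cdots\operatorname{adj}(A_{\nu-1})\,\Xi\,P^{(\nu)}. \tag{21}$$

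By continuity in $J$, (21) also solves (19) when moments coincide.

By (20), each entry of $\operatorname{adj}(A_j)$ has one of the forms

$$k^2+(2j+1)^2\beta_i\beta_l,\qquad k^2\pm(2j+1)k\beta_i .$$

For $j<\nu$ these are positive, because $2j+1<|k|$ and $|\beta_i|<1$. Hence every entry of (21) is positive when $\Omega\ne0$, and

$$\langle p,\Omega\rangle=\sum_i\Omega_i^2P_i>0 .$$

The polynomial $p$ is therefore a conserved momentum. ∎

**Proof of Theorem 2(ii).** *Step 1: motions near the separatrix.* Order the moments so that $\beta_1,\beta_3<0<\beta_2$, and put

$$u_1=(-\beta_2\beta_3)^{-1/2},\qquad u_2=(\beta_1\beta_3)^{-1/2},\qquad u_3=(-\beta_1\beta_2)^{-1/2}.$$

By (18),

$$u_1^2+u_3^2-u_2^2=1. \tag{22}$$

For Jacobi elliptic functions of modulus $r\in(0,1)$ and quarter period $K$,

$$\Omega(t)=(u_1r\operatorname{cn}t,\ u_2r\operatorname{sn}t,\ u_3\operatorname{dn}t)$$

is a free motion. It satisfies $\Omega(t+2K)=S\Omega(t)$, where $S=\operatorname{diag}(-1,-1,1)$. As $r\to1$, its speed has a positive limit, $K\to\infty$, and $\Omega_2\to u_2\tanh t$ locally uniformly.

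Let $\Omega_\perp=\Omega-\Omega_2e_2$ on $[-K,K]$, extended by zero outside this interval. We have $|\operatorname{cn}|\le\operatorname{dn}$ and $\int_{-K}^K\operatorname{dn}=\pi=\int_{\mathbb R}\operatorname{sech}$. Together with pointwise convergence, this gives

$$\Omega_\perp\to(u_1,0,u_3)\operatorname{sech}t\quad\text{in }L^1(\mathbb R). \tag{23}$$

Let $\dot\Pi=-k\Omega^\times\Pi$ with $\Pi(-K)=I$, and put $H=S\,\Pi(K)$. Uniqueness of solutions gives $\Pi(t+2K)=S\,\Pi(t)H$. The velocity in the parallel frame, $y=\Pi^T\Omega$, thus satisfies $y(t+2K)=H^Ty(t)$.

Divide the motion into consecutive blocks of $j$ half periods. The average of $y$ has the same norm on every block. As $j\to\infty$, the average on the first block converges to the orthogonal projection of

$$\bar y=\frac1{2K}\int_{-K}^K\Pi^T\Omega\,dt$$

onto the fixed space of $H$. It suffices to make this projection tend to zero along a sequence $r\to1$.

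If $k=0$, then $\Pi=I$. Since $\Omega_2$ is odd, (23) gives $\bar y\to0$. This case uses only the signs of the $\beta_i$. It therefore also proves Remark 5, where the numerators of the $\beta_i$ are the differences of the eigenvalues of $J-J_0$.

From now on let $k\ne0$.

*Step 2: transport through one flip.* Put $\mathcal R(\psi)=\exp(\psi e_2^\times)$ and $\psi(t)=-k\int_0^t\Omega_2\,dt'$. The function $\psi$ is even. Write

$$\Pi(t)=\mathcal R(\psi(t))\,W(t)\,\mathcal R(-\psi(K)).$$

Then $W(-K)=I$ and $\dot W=-k\,(\mathcal R(-\psi)\Omega_\perp)^\times W$ on $[-K,K]$. By (23), $W(K)$ converges to the propagator $W_\infty$ of the limiting equation over the whole line. We claim that

$$e_2^TW_\infty e_2=\frac{2\cos^2(\pi k/2)}{\cosh^2(\pi ku_2/2)}-1. \tag{24}$$

Let $\alpha=k(u_1^2+u_3^2)^{1/2}$ and $\zeta=-ku_2$. Then $\alpha^2-\zeta^2=k^2$ by (22), and the limit of $\psi$ is $\zeta\log\cosh t$. Lift the limiting equation to $SU(2)$, with $e_2$ as the polar axis. After a fixed rotation about $e_2$, it reads

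$$i\dot c_1=\tfrac\alpha2\operatorname{sech}t\;e^{i\psi}c_2,\qquad i\dot c_2=\tfrac\alpha2\operatorname{sech}t\;e^{-i\psi}c_1 .$$

The $e_2$-component of the corresponding unit vector is $2|c_1|^2-1$.

Eliminate $c_2$, and put $x=(1+\tanh t)/2$ and $\gamma=(1+i\zeta)/2$. This gives the hypergeometric equation

$$x(1-x)\frac{d^2c_1}{dx^2}+\gamma(1-2x)\frac{dc_1}{dx}+\frac{\alpha^2}4c_1=0 .$$

The solution with $(c_1,c_2)\to(1,0)$ as $t\to-\infty$ is

$$c_1={}_2F_1\Big(\frac{i\zeta+k}2,\ \frac{i\zeta-k}2;\ \gamma;\ x\Big).$$

Write $\mathsf\Gamma$ for Euler's gamma function. Gauss's formula at $x=1$ and the reflection formula give

$$\lim_{t\to\infty}c_1=\frac{\mathsf\Gamma(\frac{1+i\zeta}2)\,\mathsf\Gamma(\frac{1-i\zeta}2)}{\mathsf\Gamma(\frac{1+k}2)\,\mathsf\Gamma(\frac{1-k}2)}=\frac{\cos(\pi k/2)}{\cosh(\pi\zeta/2)} .$$

This proves (24).

*Step 3: choice of the modulus.* Since $k$ is not an odd integer, (24) shows that $W_\infty e_2\ne-e_2$. Thus $SW_\infty$ moves $e_2$, and $\mathcal R(\varphi)SW_\infty\ne I$ for every $\varphi$.

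In unit quaternions, multiplication by $\mathcal R(\varphi)$ rotates the pair formed by the scalar component and the $e_2$-component. We can therefore choose $\varphi$ so that the axis of $\mathcal R(\varphi)SW_\infty$ is perpendicular to $e_2$.

Because $S\mathcal R(\psi)=\mathcal R(-\psi)S$, the matrix $H$ is conjugate, by a rotation about $e_2$, to

$$\mathcal R(-2\psi(K))\,S\,W(K).$$

The number $\psi(K)$ depends continuously on $r$ and is unbounded as $r\to1$. Choose a sequence $r\to1$ with $-2\psi(K)\equiv\varphi\pmod{2\pi}$. Along it, $H\ne I$ eventually, and the unit axis $\xi^0$ of $H$ satisfies $\xi^0_2\to0$.

Let $\xi(t)=\Pi(t)\xi^0$. Then $\xi(-K)=\xi^0$, $\xi(K)=S\xi^0$ and $|\dot\xi_2|\le|k||\Omega_\perp|$. Hence

$$|\xi_2(t)|\le|\xi^0_2|+|k|\int_{|t'|\ge|t|}|\Omega_\perp|\,dt',\qquad |t|\le K .$$

By (23), the average of $|\xi_2|$ over $[-K,K]$ tends to zero. Therefore

$$\langle\bar y,\xi^0\rangle=\frac1{2K}\int_{-K}^K\big(\xi_2\Omega_2+\langle\xi,\Omega_\perp\rangle\big)\,dt\to0 .$$

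The fixed space of $H$ is spanned by $\xi^0$, so this is what Step 1 required. ∎

## References

[1] P. Kotaru, R. Edmonson, and K. Sreenath, "Geometric $L_1$ adaptive attitude control for a quadrotor unmanned aerial vehicle," arXiv:1910.07730, 2019.

[2] N. Hovakimyan and C. Cao, *$\mathcal L_1$ Adaptive Control Theory: Guaranteed Robustness with Fast Adaptation*. SIAM, 2010.

[3] A. Lakshmanan, A. Gahlawat, and N. Hovakimyan, "Safe feedback motion planning: A contraction theory and $\mathcal L_1$-adaptive control based approach," in *IEEE Conference on Decision and Control*, 2020.

[4] Z. Wu *et al.*, "$\mathcal L_1$Quad: $\mathcal L_1$ adaptive augmentation of geometric control for agile quadrotors with performance guarantees," *IEEE Transactions on Control Systems Technology*, vol. 33, 2025.

[5] R. J. Wallsgrove and M. R. Akella, "Globally stabilizing saturated attitude control in the presence of bounded unknown disturbances," *Journal of Guidance, Control, and Dynamics*, vol. 28, 2005.

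[6] D. H. S. Maithripala and J. M. Berg, "An intrinsic PID controller for mechanical systems on Lie groups," *Automatica*, vol. 54, 2015.

[7] Z. Zhang, A. Sarlette, and Z. Ling, "Integral control on Lie groups," *Systems & Control Letters*, vol. 80, 2015.

[8] J. Vanness, E. Kharisov, and N. Hovakimyan, "$\mathcal L_1$ adaptive control with proportional adaptation law," in *American Control Conference*, 2012.

[9] R. Ortega and E. Panteley, "Comments on $L_1$-adaptive control: Stabilisation mechanism, existing conditions for stability and performance limitations," *International Journal of Control*, vol. 87, 2014.

[10] R. Kelly, "A simple set-point robot controller by using only position measurements," in *IFAC World Congress*, 1993.

[11] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugaliae Mathematica*, vol. 46, 1989.

[12] A. Fathi and P. Pageault, "Aubry–Mather theory for homeomorphisms," *Ergodic Theory and Dynamical Systems*, vol. 35, 2015.

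[13] O. Bernardi and A. Florio, "Existence of Lipschitz continuous Lyapunov functions strict outside the strong chain recurrent set," *Dynamical Systems*, vol. 34, 2019.

[14] S. Schwartzman, "Asymptotic cycles," *Annals of Mathematics*, vol. 66, 1957.

[15] A. V. Borisov and A. V. Tsygvintsev, "Kovalevskaya's method in rigid body dynamics," *Journal of Applied Mathematics and Mechanics*, vol. 61, 1997.

[16] Yu. N. Fedorov, A. J. Maciejewski, and M. Przybylska, "The generalized Euler–Poinsot rigid body equations: Explicit elliptic solutions," *Journal of Physics A*, vol. 46, 2013.

[17] F. T. Hioe, "Solution of Bloch equations involving amplitude and frequency modulations," *Physical Review A*, vol. 30, 1984.

[18] W. Klingenberg, *Lectures on Closed Geodesics*. Springer, 1978.
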